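# Sample Complexity Bounds for Influence Maximization without Submodularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence maximization (IM) asks for $s$ seed nodes, out of $n$, that maximize the expected size of a cascade. Its *sample complexity* is the number of i.i.d. simulations from which a $(1-\epsilon)$-approximate maximizer can be recovered with confidence $1-\delta$. The known bounds that are sublinear in $n$ rely on submodularity, and so exclude complex contagion.

We determine the sample complexity for models with independent but otherwise arbitrary monotone activation functions. It is
$$\Theta\Big(\epsilon^{-2}\, r\log_r n\,\big(s\log n+\log\tfrac1\delta\big)\Big),$$
where $r$ bounds the rate at which additional seeds can multiply the optimum. The lower bound holds for $s\le\sqrt n$ and $24\le r\le n/s$. The number of diffusion steps plays no role. It follows that in *every* independent model, $\tilde O(s/\epsilon^2)$ simulations suffice for all but $\log_2 n$ values of $s$. With $a$ extra seeds and no assumption on $r$, the sample complexity at constant accuracy is $\tilde\Theta(s\,(n/s)^{1/(a+1)})$.

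We also treat mixtures, where an unobserved state makes the nodes dependent. For a fixed number of components and constant $r$, the dependence on $n$ stays polylogarithmic. For mixtures of Independent Cascade models with weights at least $p$, the bound is $s\cdot\mathrm{poly}(\log\frac n\delta,\frac1p,\frac1\epsilon)$, even for unrestricted diffusion.

## 1 Introduction

A diffusion in a network starts from a set of seeds and activates further nodes step by step. Influence maximization, as formalized by Kempe, Kleinberg and Tardos [13], asks for $s$ seeds that activate as many nodes as possible in expectation. Most of its theory assumes diminishing returns. The threshold models of sociology [4, 8] often lack this property, since a person may adopt a behavior only after several contacts have done so.

We work with the *stochastic diffusion models* (SDMs) of Sadeh, Cohen and Kaplan [18]. There is a set $V$ of $n\ge2$ nodes. A *simulation* $x=(x_v)_{v\in V}$ gives each node a monotone *activation function* $x_v:2^{V\setminus\{v\}}\to\{0,1\}$, and an SDM is a distribution over simulations. The seeds $S$ are active at step 0, and active nodes stay active. At each later step, an inactive node $v$ becomes active if $x_v$ equals 1 on the current active set.

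Fix any step limit $\tau$, where $\tau=n$ means unrestricted diffusion. Let $R_S(x)$ be the number of nodes active after $\tau$ steps, and put
$$I(S)=\mathbb E[R_S],\qquad \mathrm{OPT}_s=\max_{|S|\le s}I(S).$$

An SDM is *independent* if the $x_v$ are independent. This class contains all threshold models with independent thresholds, submodular or not. In an *independent live-edge model*, each node independently draws a set of live incoming edges and activates once the tail of one of them is active. Examples are the Independent Cascade (IC) model and the live-edge form of the Linear Threshold (LT) model.

How many simulations of an unknown model are needed to find a set $T$ with $|T|\le s$ and $I(T)\ge(1-\epsilon)\mathrm{OPT}_s$, with probability $1-\delta$? For general SDMs the answer is linear in $n$. The hard example in [18] has perfectly correlated edges, and that paper asked what can be gained when dependencies are weak or absent. It gave a bound of $O(\epsilon^{-2}s\tau\log\frac n\delta)$ for independent models satisfying a strong form of submodularity, and a similar bound for their mixtures. These bounds come from the variance of $R_S$. Without submodularity, that variance can be large even for $\tau=2$.

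**Example 1.1.** A node $u$ activates each of $\frac12\log_2 n$ nodes independently with probability $\frac12$. Another $n/2$ nodes activate when all of these are active. Then $I(u)=\Theta(\sqrt n)$, but about $\sqrt n$ simulations are needed to observe one large cascade.

In this example a few simulations reveal each small random event, and independence tells us how the events combine. We show that this holds in general. The only obstacle is a small set of nodes whose activation is both rare and valuable, and such nodes can be bought as seeds.

### Contributions and overview

Say that a model has *growth at most $r$ at $s$* if
$$\mathrm{OPT}_{s+j}\le r^j\,\mathrm{OPT}_s\qquad\text{for all }j\ge1.$$
Our main result is that this parameter determines the worst-case sample complexity of independent models. It is
$$\Theta\Big(\epsilon^{-2}\, r\log_r n\,\big(s\log n+\log\tfrac1\delta\big)\Big).\tag{1}$$
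The upper bound is Theorem 5.2 and the lower bound is Theorem 7.1.

Submodular models have growth at most 2. More importantly, every model has growth at most 2 at all but $\log_2 n$ budgets. So for almost all budgets, independence alone gives a bound of the kind that previously needed submodularity and a short diffusion.

The exceptional budgets can be handled with a few extra seeds. With $s+a$ seeds, competing with $\mathrm{OPT}_s$ at constant accuracy takes
$$\tilde\Theta\big(s\,(n/s)^{1/(a+1)}\big)$$
simulations (Theorems 6.1 and 7.2). The tilde hides factors polylogarithmic in $n/\delta$. One extra seed lowers the sample complexity from about $n$ to about $\sqrt{sn}$. To reach $s\cdot\mathrm{polylog}\,n$ simulations, $\Theta(\log n/\log\log n)$ extra seeds are necessary and sufficient.

Our second main result, Theorem 8.1, concerns mixtures of independent models. Recombining simulations is biased here, and the samples are too few to learn the components. Even so, the dependence on $n$ remains polylogarithmic and there is no dependence on $\tau$. To our knowledge this is new already for a mixture of two IC models.

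Section 4 states the variance bounds, and Sections 5 and 6 derive the upper bounds from them. Section 7 gives the lower bounds and Section 8 treats mixtures. The longer proofs are in the appendix.

## 2 Related work

The closest work is [18]. Spaeh, Haris, Ene and Nguyen [23] improved its greedy algorithm for submodular models. They also proved a tail bound for IC models, with sample complexity still linear in $\tau$.

For independent live-edge models, reverse reachability searches [3] avoid the factor $\tau$, as noted in [18]. Nearly linear running time for every budget was obtained recently [21, 25]. We claim no improvement for a single model of this type. Reverse searches do not apply to general activation functions, and their efficient form is biased on mixtures [18].

For mixtures with weights at least $p$, the bound of [18] is $O(\epsilon^{-2}p^{-1}s\tau\log\frac n\delta)$, which is linear in $n$ for unrestricted diffusion. Sharma et al. [22] learn mixtures of two IC models from a number of simulations polynomial in the network size.

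Non-submodular IM is NP-hard to approximate even when the model is known [13, 19]. Like the main theorem of [18], our results concern the information in the simulations, and make no claim of efficient maximization.

Our estimator for independent models is the product of the empirical marginals [9, 14]. Its analysis is related to hypercontractivity for global functions, due to Keevash, Lifshitz, Long and Minzer [11]. Keller, Lifshitz and Marcus [12] consider Boolean $f$ whose mean grows by at most $r^j$ when $j$ coordinates are fixed. For $d\le\frac14\log(1/\mathbb Ef)$, they bound its level-$d$ weight by $(\mathbb Ef)^2(Cr^2\log(1/\mathbb Ef)/d)^d$. A quadratic dependence on $r$ would double the exponent in our trade-off. We obtain the dependence $r/\log r$ in our setting by a direct argument in the spirit of localization schemes [5]. The penalized maximization in Section 6 is the usual device for passing to a spread family [2].

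The proof for mixtures uses four known ideas:

- the entropy pigeonhole argument behind pinning lemmas [15, 17];
- Scheffé's test [6];
- the revealment inequality of Schramm and Steif [20];
- moment matching for the lower bound [24].

## 3 Preliminaries

We use two properties of diffusions. Both follow from the definition, the first by induction on the step:
$$R_S\le R_{S\cup A},\qquad R_{S\cup A}\text{ does not depend on }x_v\text{ for }v\in A.\tag{2}$$
All spaces are finite. We write $Qf$ for the integral of $f$ against a measure $Q$, $\|Q\|_1$ for $\sum_x|Q(x)|$, and $[y]$ for the point mass at $y$.

### 3.1 Growth

Define
$$W_r(S)=\max_{A\subseteq V}r^{-|A|}I(S\cup A).$$
If the growth at $s$ is at most $r$ and $|S|\le s$, then $W_r(S)\le\mathrm{OPT}_s$. Since $\mathrm{OPT}_s\ge s$, every model has growth at most $n/s$ at $s$.

**Lemma 3.1.** *If $I$ is submodular, the growth is at most 2 at every budget. For any SDM and any $r>1$, the growth is at most $r$ at all but at most $\log_r n$ budgets.*

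*Proof.* Submodularity gives $\mathrm{OPT}_{s+j}\le\mathrm{OPT}_s+j\,\mathrm{OPT}_1\le2^j\mathrm{OPT}_s$.

For the second claim, take the least violating budget $s_1$, with witness $j_1$. Then take the least violating $s_2\ge s_1+j_1$, and continue. The intervals $[s_i,s_i+j_i)$ are disjoint and cover all violating budgets. Moreover $r^{\sum j_i}\le\prod_i\mathrm{OPT}_{s_i+j_i}/\mathrm{OPT}_{s_i}\le n$. ∎

### 3.2 Noise stability

Let $P=\bigotimes_vP_v$ be a product probability measure. We use the orthogonal Hoeffding–Efron–Stein decomposition $f=\sum_Af_A$ [7, 10], with levels $f^{=d}=\sum_{|A|=d}f_A$. For $t\in[0,1]$, let $N_tf(y)$ be the mean of $f$ under $\bigotimes_v((1-t)P_v+t[y_v])$. Then [16, Chapter 8]
$$\mathrm{Stab}_t(f):=\mathbb E[f\cdot N_tf]=\sum_{d\ge0}t^d\|f^{=d}\|_2^2=\mathbb E_A\,\mathbb E\big[\mathbb E[f\mid x_A]^2\big],\tag{3}$$
where $A$ contains each coordinate independently with probability $t$.

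## 4 Variance Bounds

The variance of $R_S$ may be large, but the following theorem shows that little of it lies on low levels.

**Theorem 4.1.** *For $2\le r\le n$ there is $\lambda=\Theta(1/(r\log_r n))$ such that every independent SDM and every nonempty $S$ satisfy*
$$\mathrm{Stab}_\lambda(R_S)\le e^2\,I(S)\,W_r(S).$$

For live-edge models we will also need a bound at a constant noise rate.

**Lemma 4.2.** *In an independent live-edge model, $\mathrm{Stab}_{3/4}(R_S)\le I(S)^2+12\,I(S)\,\mathrm{OPT}_1$.*

Both are proved in Appendix A.

## 5 The Recombination Oracle

Given $\ell$ simulations, let $\hat P_v$ be the empirical distribution of the $\ell$ activation functions observed at $v$. The *recombination oracle* is
$$\hat I(S)=\Big(\bigotimes_v\hat P_v\Big)R_S.$$
This is the influence of $S$ when each node copies its activation function from its own randomly chosen simulation. We amplify confidence by the median trick [1], as in [18].

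**Lemma 5.1.** *Let $2\le r\le n$ and $\epsilon,\delta\le\frac12$. From $O(\epsilon^{-2}r\log_r n\log\frac1\delta)$ simulations of an independent SDM we can build an oracle $\tilde I$ such that, for each nonempty $S$,*
$$\Pr\big[\,|\tilde I(S)-I(S)|>\epsilon W_r(S)\,\big]\le\delta.$$

*Proof.* By independence, $\mathbb E\hat I(S)=I(S)$. Two independent recombinations use the same simulation at $v$ with probability $1/\ell$, independently over $v$. Hence $\mathbb E\hat I(S)^2=\mathrm{Stab}_{1/\ell}(R_S)$. For $\ell\ge1/\lambda$, Theorem 4.1 gives
$$\mathrm{Var}[\hat I(S)]=\sum_{d\ge1}\ell^{-d}\|R_S^{=d}\|_2^2\le\frac{\mathrm{Stab}_\lambda(R_S)}{\lambda\ell}\le\frac{e^2W_r(S)^2}{\lambda\ell}.$$
Take $\ell=\lceil4e^2/(\lambda\epsilon^2)\rceil$. By Chebyshev's inequality, the error exceeds $\epsilon W_r(S)$ with probability at most $1/4$. Let $\tilde I$ be the median of $O(\log\frac1\delta)$ independent copies. ∎

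**Theorem 5.2.** *Consider an independent SDM with growth at most $r$ at $s$, where $2\le r\le n$. For any $\tau$, from*
$$O\Big(\epsilon^{-2}r\log_r n\,\big(s\log n+\log\tfrac1\delta\big)\Big)$$
*simulations we can return $T$ with $|T|=s$ and $\Pr[I(T)\ge(1-\epsilon)\mathrm{OPT}_s]\ge1-\delta$.*

*Proof.* Apply Lemma 5.1 with $\epsilon/2$ and $\delta/n^s$. With probability $1-\delta$, all sets of size $s$ are estimated within $\epsilon\,\mathrm{OPT}_s/2$. Return one that maximizes $\tilde I$. ∎

Combining this with Lemma 3.1 removes the growth assumption at almost every budget.

**Corollary 5.3.** *Run this algorithm with $r=2$, using $O(\epsilon^{-2}\log n\,(s\log n+\log\frac1\delta))$ simulations. On every independent SDM, it meets its guarantee for all but at most $\log_2 n$ values of $s$.*

## 6 Optimization with Extra Seeds

Large growth means that extra seeds are very valuable. We can trade this gain against the estimation error.

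**Theorem 6.1.** *Let $0\le a\le\log_2 n$ and $r=\max\{2,(n/s)^{1/(a+1)}\}$. For every independent SDM, from*
$$O\Big(\epsilon^{-2}r\log_r n\,\big((s+a)\log n+\log\tfrac1\delta\big)\Big)$$
*simulations we can return $T$ with $|T|\le s+a$ and $\Pr[I(T)\ge(1-\epsilon)\mathrm{OPT}_s]\ge1-\delta$.*

*Proof.* Let $U=\max_{|T|\ge s}r^{s-|T|}I(T)$, so $U\ge\mathrm{OPT}_s$. If $|T|>s+a$, then $r^{s-|T|}I(T)\le s\le\mathrm{OPT}_s$. The maximum is therefore attained in $\mathcal T=\{T:s\le|T|\le s+a\}$.

Every $T\in\mathcal T$ has $W_r(T)\le r^{|T|-s}U$. By Lemma 5.1 and a union bound, with probability $1-\delta$,
$$r^{s-|T|}\,|\tilde I(T)-I(T)|\le\epsilon U/2\qquad\text{for all }T\in\mathcal T.$$
Return the $T\in\mathcal T$ that maximizes $r^{s-|T|}\tilde I(T)$. Then $I(T)\ge r^{s-|T|}I(T)\ge(1-\epsilon)U$. ∎

## 7 Lower Bounds

The next two bounds hold for every algorithm, for all sufficiently large $n$, all $s\le\sqrt n$ and all $\tau\ge2$. They are proved in Appendix B.

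**Theorem 7.1.** *Let $24\le r\le n/s$, $\epsilon\le\frac1{16}$ and $\delta\le\frac18$. The guarantee of Theorem 5.2 requires $\Omega(\epsilon^{-2}r\log_r n\,(s\log n+\log\frac1\delta))$ simulations.*

**Theorem 7.2.** *Let $0\le a\le\log_2 n$. The guarantee of Theorem 6.1 with $\epsilon=\delta=\frac12$ requires $\Omega\big(\frac{s}{a+1}(n/s)^{1/(a+1)}\big)$ simulations.*

## 8 Dependent Models: Mixtures

A *$(k,p)$-mixture* is an SDM $\sum_{j=1}^kw_jP_j$, where each $P_j$ is independent and each $w_j\ge p$. We are given $k$ and $p$. We are not told the weights, the components, or which component produced a simulation. Note that $k\le1/p$.

**Theorem 8.1.** *For any $\tau$, a $(1-\epsilon)$-approximate maximizer of a $(k,p)$-mixture can be recovered with probability $1-\delta$ from $\ell\cdot(s\log n+\log\frac1\delta)$ simulations, where:*

*(a) $\ell=\big(\frac{r\log n}{p\epsilon}\big)^{(2k)^{O(k)}}$ if the mixture has growth at most $r\in[2,n]$ at $s$;*

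*(b) $\ell=\big(\frac{2\log n}{p\epsilon}\big)^{O(1)}$, with an absolute exponent, if the components are live-edge models.*

The proof, in Appendix C, avoids learning the components. By the minimax theorem we may assume a prior on the model. We then show that two independent explanations of the data, drawn from the posterior, give nearly the same influence to a set. The resulting estimator is not explicit.

The exponent in (a) must grow with $k$, as we show in Appendix D.

**Proposition 8.2.** *For every fixed $k$ there are constants $p,\epsilon,r$ for which case (a), with $s=1$, $\tau=2$ and $\delta=\frac14$, requires $\Omega((\log n)^{k-1/2})$ simulations.*

## Conclusion

For independent models, the sample complexity of IM is governed by the growth of the optimum in the budget. Submodularity is one way to bound this growth, and a few extra seeds make the bound unnecessary. A hidden state with a fixed number of values, each of constant probability, costs only polylogarithmic factors when $r$ and $\epsilon$ are constant. We leave open the correct exponent in Theorem 8.1(a), and whether (b) has an efficient estimator.

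## A Variance bounds: Proofs of Theorem 4.1 and Lemma 4.2

Set
$$K=2er,\qquad q=2+\ln n,\qquad \beta=\frac{\ln K}{2K},\qquad \mu=\frac\beta q,\qquad \lambda=\frac\mu2.$$
Then $\lambda=\Theta(1/(r\log_r n))$. Also $\mu\le1/K$, because $\ln K\le q$.

### A.1 A single node

**Lemma A.1.** *If $0<g\le z^+$ is a random variable with mean $z$, then*
$$\mathbb E\big((1-\mu)z+\mu g\big)^q-z^q\le z^q\,\mathbb E\Big[\frac gz\ln\frac gz\Big]+\Big(\frac{2z^+}{K}\Big)^q.$$

*Proof.* Scale so that $z=1$. Both terms on the right are nonnegative. If $z^+\ge K$, then $1-\mu+\mu g\le2z^+/K$ and we are done.

Otherwise $g\le K$. For $0<u\le K$ we have
$$e^{\beta(u-1)}-1-\beta(u-1)\le u\ln u-u+1.$$
Indeed, both sides and their first derivatives vanish at $u=1$, and the second derivatives satisfy
$$\beta^2e^{\beta(u-1)}\le\frac{(\ln K)^2}{4K^{3/2}}\le\frac1K\le\frac1u.$$
Put $u=g$, take expectations, and use $(1+\mu(g-1))^q\le e^{\beta(g-1)}$. ∎

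### A.2 Proof of Theorem 4.1

Let $P=\bigotimes P_v$ be the model. Draw $y\sim P$, and reveal each $y_v$ at an independent uniform time in $[0,1]$. Let $Q_t$ be the product measure whose factor at $v$ is $(1-\mu)P_v+\mu[y_v]$ if $v$ has been revealed by time $t$, and $P_v$ otherwise. For $A\subseteq V$ put
$$Z_t(A)=Q_tR_{S\cup A}\in[1,n].$$

Fix $A$ and the history up to time $t\le\frac12$, and write $z=Z_t(A)$. Each unrevealed $v$ is revealed at rate $1/(1-t)\le2$. When this happens, $z$ jumps to $(1-\mu)z+\mu g_v(y_v)$, where $y_v\sim P_v$ and
$$g_v(\cdot)=\mathbb E_{Q_t}[R_{S\cup A}\mid x_v=\cdot\,].$$
The function $g_v$ has mean $z$. By (2) and independence, $g_v\le Z_t(A\cup\{v\})$.

Let $\nu$ be the probability measure with density $R_{S\cup A}/z\le n$ with respect to $Q_t$. Its marginal at an unrevealed $v$ has density $g_v/z$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Therefore
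$$\sum_{v\text{ unrevealed}}\mathbb E\Big[\frac{g_v}z\ln\frac{g_v}z\Big]\le\mathrm{KL}(\nu\,\|\,Q_t)\le\ln n.$$
Summing Lemma A.1 over the unrevealed nodes and averaging over the history gives
$$\frac{d}{dt}\mathbb EZ_t(A)^q\le2\ln n\;\mathbb EZ_t(A)^q+2(er)^{-q}\sum_{v\in V}\mathbb EZ_t(A\cup\{v\})^q.$$

Let $\Psi(t)=\max_Ar^{-q|A|}\,\mathbb EZ_t(A)^q$, so that $\Psi(0)=W_r(S)^q$. Since $ne^{-q}\le1$, we get
$$\Psi(t)\le\Psi(0)+2(\ln n+1)\int_0^t\Psi.$$
Grönwall's inequality yields $\Psi(\frac12)\le(eW_r(S))^q$.

Each node is revealed by time $\frac12$ independently with probability $\frac12$. Hence $\mathbb E[Z_{1/2}(\emptyset)\mid y]=N_\lambda R_S(y)$, and Jensen's inequality gives $\|N_\lambda R_S\|_q\le eW_r(S)$. Finally, $1\le R_S\le n$ implies
$$\|R_S\|_{q/(q-1)}\le n^{1/q}I(S)^{1-1/q}\le eI(S).$$
Hölder's inequality completes the proof. ∎

### A.3 Proof of Lemma 4.2

We follow the argument of Schramm and Steif [20]. Write $R_S=\sum_u\chi_u$, where $\chi_u$ indicates that $u$ is activated. A reverse breadth-first search of depth $\tau$ from $u$ determines $\chi_u$. Let $\mathcal F_u$ be its transcript. The search reads $x_v$ only if $v$ reaches $u$ within $\tau$ steps, so
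$$\sum_u\Pr[\text{search }u\text{ reads }x_v]\le I(v)\le\mathrm{OPT}_1.$$

Fix $d\ge1$ and let $g=R_S^{=d}=\sum_{|A|=d}g_A$. Given $\mathcal F_u$, the unread coordinates keep their product law. The level-$d$ part of the restricted function is the sum of the $g_A$ with $A$ entirely unread. Thus $\mathrm{Var}[g\mid\mathcal F_u]$ is at least the sum of their squared norms. The total variance formula gives
$$\sum_u\mathbb E\big[\mathbb E[g\mid\mathcal F_u]^2\big]\le\sum_u\sum_A\|g_A\|_2^2\Pr[\text{search }u\text{ meets }A]\le d\,\mathrm{OPT}_1\|g\|_2^2.$$
By Cauchy–Schwarz,
$$\|g\|_2^2=\sum_u\mathbb E\big[\chi_u\,\mathbb E[g\mid\mathcal F_u]\big]\le\sqrt{I(S)\,d\,\mathrm{OPT}_1}\;\|g\|_2.$$
So $\|R_S^{=d}\|_2^2\le d\,I(S)\,\mathrm{OPT}_1$. Now use (3) and $\sum_dd(3/4)^d=12$. ∎

## B Lower bound construction

Let $\sigma=\lfloor n^{1/3}\rfloor$ and $1\le m\le1+\log_2 n$. A *word* is a subset of $[s+m]\times[\sigma]$ with exactly one element in each of the $s+m$ rows.

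**Lemma B.1.** *There is a family $\mathcal C$ of $\lfloor\sigma^{s/16}\rfloor$ words in which any $t$ words, $1\le t\le2m+1$, have a union of size at least $t(s+m)-(t-1)s/2$.*

*Proof.* Choose the words independently and uniformly. Fix $t\ge2$ of them and expose their entries one at a time. Each entry repeats an earlier one with conditional probability at most $t/\sigma$. A violation needs $h=\lfloor(t-1)s/2\rfloor+1\ge ts/4$ repeats. For large $n$, this has probability at most
$$\binom{t(s+m)}{h}\Big(\frac t\sigma\Big)^h\le\Big(\frac{4et(1+m)}{\sigma}\Big)^h\le\sigma^{-ts/8}.$$
A union bound gives total failure probability at most $\sum_{t\ge2}\sigma^{-ts/16}<1$. ∎

**The models.** The elements of the first $s$ rows are *selector* nodes, and those of the last $m$ rows are *coin* nodes. The remaining $n_0\ge n/2$ nodes form the *audience*. For each word $C\in\mathcal C$ and each coin $u\in C$ there is an independent bit $\xi_{C,u}$. Nodes that are not seeded behave as follows.

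- A selector never activates.
- A coin $u$ activates if some $C\ni u$ has all its selectors active and $\xi_{C,u}=1$.
- An audience node activates if some $C\in\mathcal C$ is entirely active.

This is an independent SDM, and it stops after two steps. In the model $\mathcal G_C$, the bits of $C$ have mean $\pi_1=1/\rho$ and all other bits have mean $\pi_0\le\pi_1$.

Say that $T$ *selects* a word if it contains all its selectors. If $T$ selects no word, then $I(T)=|T|$. Suppose $T$ contains $s+j_1$ selectors, with $j_1<m$, and selects $t\ge1$ words. By Lemma B.1, any $t'\le2m+1$ of these words use at least $s+(t'-1)s/2$ selectors. This rules out $t'=2m+1$, and hence
$$(t-1)s/2\le j_1.\tag{4}$$
In particular $t\le2j_1+1$, and the selected words have at most $j_1$ repeats in total.

### B.1 Proof of Theorem 7.1

Take
$$\rho=r/4,\qquad m=\max\{1,\lfloor\tfrac14\log_\rho n\rfloor\},\qquad \pi_0=\pi_1(1-8\epsilon/m),\qquad L=n_0\rho^{-m}.$$
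Then $L\ge s+m$. For $m=1$ this follows from $r\le n/s$, and otherwise from $L\ge n^{3/4}/2$.

*The optimum.* By (4), a set of size at most $s$ selects at most one word. In $\mathcal G_C$, the selectors of $C$ have influence $\mathrm{OPT}_s=s+m\pi_1+L\in[L,2L]$. Since $(\pi_0/\pi_1)^m\le1-4\epsilon$, every other such set loses at least $4\epsilon L>\epsilon\,\mathrm{OPT}_s$. A successful algorithm therefore identifies $C$.

*The growth.* Let $|T|=s+j$ with $1\le j<m$. The seeds and activated coins number at most $(2j+1)(s+m)\le\rho^jL$.

Suppose $T$ selects a word and contains $s+j_1$ selectors and $j_2$ coins. An unseeded coin that lies in $c$ selected words activates with probability at most $c\pi_1\le2^{c-1}\pi_1$, independently of the other coins. By (4), the audience activates with probability at most
$$(2j_1+1)\,2^{j_1}\rho^{j_2-m}\le6^{j_1}\rho^{j_2-m}\le\rho^{j-m}.$$
Thus $I(T)\le2\rho^jL\le r^j\mathrm{OPT}_s$. For $j\ge m$ the same bound follows from $n\le2\rho^mL$. So the growth is at most $r$.

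*The information.* A simulation is a function of the bits, and two of our models differ in $2m$ bits. Since $\pi_1/2\le\pi_0\le\pi_1\le1/6$,
$$\kappa:=\max_{C,C'}\mathrm{KL}(\mathcal G_C\|\mathcal G_{C'})=O\Big(m\frac{(\pi_1-\pi_0)^2}{\pi_1}\Big)=O\Big(\frac{\epsilon^2}{r\log_r n}\Big).$$
If $\ell$ simulations suffice, Fano's inequality gives $\ell\kappa\ge(1-\delta)\ln|\mathcal C|-\ln2=\Omega(s\log n)$. The Bretagnolle–Huber inequality, applied to two of the models, gives $\ell\kappa\ge\ln\frac1{4\delta}$. Together these prove the theorem. ∎

### B.2 Proof of Theorem 7.2

Take $m=a+1$, $\rho=(n/(8(s+m)))^{1/m}$ and $\pi_0=n^{-2}$. In $\mathcal G_C$ we have $\mathrm{OPT}_s\ge n_0\rho^{-m}\ge4(s+m)$.

A set $T$ of size at most $s+a$ contains no whole word, and by (4) it selects at most $2a+1$ words. If it does not select $C$, then it activates no further node, except with probability at most $(2a+1)m/n^2$. In that case $I(T)\le s+m\le\mathrm{OPT}_s/4$. A successful algorithm therefore places $C$ in a list of at most $2a+1$ words.

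Let $\mathcal G_0$ be the model in which all bits have mean $\pi_0$. Then
$$\mathrm{KL}(\mathcal G_C\|\mathcal G_0)\le m\pi_1\ln(\pi_1/\pi_0)\le2m\ln n/\rho.$$
Fano's inequality for lists gives
$$\ell\cdot\frac{2m\ln n}\rho\ge\frac12\ln\frac{|\mathcal C|}{2a+1}-\ln2=\Omega(s\log n).$$
Finally $\rho\ge(n/s)^{1/m}/16$, because $(8(1+m))^{1/m}\le16$. ∎

## C Mixtures: Proof of Theorem 8.1

We will group the nodes into $B$ blocks, and first study an abstract problem on the blocks. Let $X=X_1\times\dots\times X_B$, and let $f:X\to[0,\infty)$ be known. For a product $Q=\bigotimes_bQ_b$ of nonnegative measures and $J\subseteq[B]$, put $Q_J=\bigotimes_{b\in J}Q_b$ and
$$\Gamma_J(Q)=\int\Big(\int f\,dQ_{J^c}\Big)^2dQ_J.$$
For probability measures, $\Gamma_J$ is nondecreasing in $J$ by Jensen's inequality.

The two cases of the theorem use different families $\mathcal J$ of subsets of $[B]$.

- In case (a), $\mathcal J$ consists of all sets of size at most $4k^2$.
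- In case (b), $B$ is even and $\mathcal J$ consists of $\emptyset$ and the two halves of $[B]$.

Call a product of probability measures *$\Lambda$-bounded* if $\Gamma_J\le\Lambda$ for all $J\in\mathcal J$. We always take $\Lambda\ge1$. In both cases boundedness implies $\Gamma_{\{b\}}\le\Lambda$ for each block $b$.

Suppose $Q$ is $\Lambda$-bounded and each $0\le Q'_b\le Q_b$ has mass at least $1-d$. Then Cauchy–Schwarz gives
$$0\le Qf-Q'f\le\sum_b\big((Q_b-Q'_b)\otimes Q_{[B]\setminus\{b\}}\big)f\le B\sqrt{d\Lambda}.\tag{5}$$

### C.1 Close mixtures have close values

The point of the next lemma is that $\eta$ does not depend on $\max f$.

**Lemma C.1.** *Let $K=2k$ and $D=\sum_{i=1}^Kc_iQ_i$, where the $Q_i$ are $\Lambda$-bounded and $|c_i|\le1$. Let $0<\epsilon<1$. Then $\|D\|_1\le\eta$ implies $|Df|\le\epsilon$, for some $\eta\le\epsilon$ of the form*
$$\text{(a)}\ \ \eta=\Big(\frac{\epsilon}{KB\Lambda}\Big)^{K^{O(K)}},\qquad\text{(b)}\ \ \eta=\Big(\frac\epsilon{K\Lambda}\Big)^{O(1)}.$$

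*Proof of (a).* Put $\gamma=\gamma_K=\epsilon^2/(9K^5B^2\Lambda)$, then $\gamma_{t-1}=\gamma(\gamma_t/2)^K$ for $t=K,\dots,1$, and $\eta=\gamma_0$.

Start with $J=\emptyset$ and with each $Q_i$ as the representative of its own group. At stage $t=1,2,\dots$, look for two representatives whose factors are within $\gamma_t$ in $\|\cdot\|_1$ on all but fewer than $K$ blocks outside $J$. If there are two, add the exceptional blocks to $J$, merge the groups, and keep one representative. Otherwise stop.

We stop at some stage $t\le K$, with $|J|\le K^2$. Outside $J$, each factor of each $Q_i$ is within $K\gamma_{t-1}$ of the corresponding factor of its representative. For a group $G$, let $Q^G$ be the marginal of its representative on $J^c$, and let $D_G=\sum_{i\in G}c_iQ_{i,J}$. Then
$$\Big\|\sum_GD_G\otimes Q^G\Big\|_1\le\eta+K^2B\gamma_{t-1}\le2K^2B\gamma_{t-1}.$$

Fix $G$. For the other groups $G'$, choose distinct blocks $b\notin J$ with $\|Q^G_b-Q^{G'}_b\|_1>\gamma_t$. The stopping rule makes this possible. Some affine function of $\mathrm{sign}(Q^G_b-Q^{G'}_b)$ has mean 1 under $Q^G_b$, mean 0 under $Q^{G'}_b$, and absolute value at most $2/\gamma_t$. Integrating against the product of these functions isolates $D_G$, so
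$$\|D_G\|_1\le(2/\gamma_t)^K\cdot2K^2B\gamma_{t-1}=2K^2B\gamma.$$

Let $L_G=\bigotimes_{b\notin J}\min_{i\in G}Q_{i,b}$ and $F_G=\int f\,dL_G$. Each factor of $L_G$ has mass at least $1-2K^2\gamma$. For $i\in G$, (5) gives
$$|Q_if-Q_{i,J}F_G|\le B\sqrt{2K^2\gamma\Lambda}.$$
Also $Q_{i,J}F_G^2\le\Lambda$ and $|D_G|\le\sum_{i\in G}Q_{i,J}$. By Cauchy–Schwarz, $|D_GF_G|\le\sqrt{\|D_G\|_1K\Lambda}$. Summing over $i$ and $G$ gives $|Df|\le3K^{5/2}B\sqrt{\gamma\Lambda}=\epsilon$.

*Proof of (b).* Regard the two halves as two blocks. For $b=1,2$, let $\sigma_b(x)$ be the maximum of $|g(x)|$ over all $g\in\mathrm{span}\{Q_{i,b}\}_i$ with $\|g\|_1\le1$. By Auerbach's lemma, this span has a basis of unit vectors $e_i$ whose coordinate functionals have norm 1. So $\sigma_b\le\sum_i|e_i|$, and $\sum_x\sigma_b(x)\le K$. Applying the definition in each variable in turn gives
$$|D(x_1,x_2)|\le\eta\,\sigma_1(x_1)\sigma_2(x_2).$$

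Call $x$ *typical for $i$* if $Q_{i,b}(x_b)\ge\gamma\sigma_b(x_b)$ for both $b$. If $x$ is typical for some $i$, then $|D(x)|\le\eta\gamma^{-2}Q_i(x)$. Otherwise we use $|D(x)|\le\sum_iQ_i(x)$. The values $x_b$ that violate typicality for $i$ have $Q_{i,b}$-mass at most $\gamma K$. By Cauchy–Schwarz,
$$|Df|\le K\eta\gamma^{-2}\sqrt\Lambda+2K\sqrt{\gamma K\Lambda}.$$
Take $\gamma=\epsilon^2/(16K^3\Lambda)$ and $\eta=\epsilon\gamma^2/(2K\sqrt\Lambda)$. ∎

### C.2 Estimation without labels

**Lemma C.2.** *Consider mixtures $M=\sum_{j=1}^kw_jP_j$ of product probability measures on $X$, with $w_j\ge p$ and*
$$\sum_{J'\supseteq J}B^{-|J'\setminus J|}\,\Gamma_{J'}(P_j)\le\Lambda\qquad\text{for all }j\text{ and all }J\in\mathcal J.\tag{6}$$
*Let $\eta$ be given by Lemma C.1 for $\epsilon/8$ and $\Lambda'=400k|\mathcal J|\Lambda$. There is a randomized estimator that uses $(B\Lambda/(p\eta))^{O(1)}$ samples and, for every such $M$, is within $\epsilon$ of $Mf$ with probability at least $0.9$.*

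*Proof.* Put $1/\theta=\lceil B\Lambda/(p\eta)\rceil^C$ for a large absolute integer $C$. Let $m=\theta^{-2}$ and $m'=m(B+1)$. Let $\bar w_j$ and $\bar v_j$ be $w_j$ and $P_jf$ rounded up to multiples of $\theta$, and let $\zeta=(\bar w_j,\bar v_j)_j$. Since $P_jf\le\sqrt\Lambda$, the vector $\zeta$ takes at most $(\Lambda/\theta)^{O(k)}$ values. Also $\sum_j\bar w_j\bar v_j$ is within $\epsilon/2$ of $Mf$.

We consider estimators whose output has the form $\sum_j\bar w_j\bar v_j$. For a given sample size, there are finitely many deterministic ones. By the minimax theorem, it suffices to succeed with probability $0.9$ against each finitely supported prior on $(w_j,P_j)_j$. Fix such a prior.

The *label* of a sample is the index of its component. Let $\mathbf x$ consist of $u+t$ samples without their labels, where $u$ and $t$ are chosen below. Let $\alpha$ consist of $\zeta$ and the labels of the first $u$ samples, and write $\mathrm{val}(\alpha)=\sum_j\bar w_j\bar v_j$.

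The estimator draws $\alpha'$ from the conditional law of $\alpha$ given $\mathbf x$, using fresh randomness, and outputs $\mathrm{val}(\alpha')$. We must show that $|\mathrm{val}(\alpha)-\mathrm{val}(\alpha')|\le\epsilon/2$ with probability $0.9$.

**Step 1: choosing $u$ and $t$.** For the analysis, draw $m'$ further samples $\mathbf y$ from $M$. Call $m$ of them *test samples*, and write $y^0_i$ for them and $z^0_i$ for their labels. Assign $m$ of the others to each block $b$, and write $y_{i,b}$ for their $b$-th blocks and $z_{i,b}$ for their labels. Define
$$g_{j,b}(y)=\Pr[z_{1,b}=j\mid y_{1,b}=y,\ \mathbf x,\ \alpha],$$
with value $1/k$ when the condition has probability zero. Draw *pseudo-labels* $\tilde z_{i,b}$ independently, with $\Pr[\tilde z_{i,b}=j]=g_{j,b}(y_{i,b})$.

We claim that some $u,t\le\theta^{-O(1)}$ satisfy the following two conditions.

- **(S1)** The law of $(\mathbf x,\alpha,\mathbf y)$ is within $0.01$ in total variation of the law that makes $\alpha$ and $\mathbf y$ conditionally independent given $\mathbf x$.
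- **(S2)** Consider the joint law of $\mathbf x$, $\alpha$, the labeled test samples and all pairs $(y_{i,b},z_{i,b})$. Replacing every $z_{i,b}$ by $\tilde z_{i,b}$ changes it by at most $0.01/k$ in total variation.

The relative entropy between the two laws in (S1) is
$$\Delta_1=H(\alpha\mid\mathbf x)-H(\alpha\mid\mathbf x,\mathbf y).$$
For (S2), let $H_b(u,t)\in[0,\ln k]$ be the entropy of the label of a new sample given its $b$-th block, $\zeta$, $u$ labeled samples and $t$ unlabeled samples. The relative entropy in (S2) equals $m\sum_bH_b(u,t)$ minus the joint entropy of the $z_{i,b}$ given the other listed variables. Expand that joint entropy by the chain rule, and condition each term on all the other further samples and their labels. This bounds the relative entropy by
$$\Delta_2=m\sum_b\big(H_b(u,t)-H_b(u+m',t)\big).$$

Choose $u/m'$ and $t/m'$ uniformly from $\{0,\dots,U-1\}$ and $\{0,\dots,T-1\}$. Both $\Delta_1$ and $\Delta_2$ are nonnegative. The first telescopes in $t$ and the second in $u$, so
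$$\mathbb E\Delta_2\le\frac{mB\ln k}U,\qquad\mathbb E\Delta_1\le\frac{H(\zeta)+Um'\ln k}T.$$
Take $U$, and then $T$, to be large enough powers of $1/\theta$. Some pair $(u,t)$ then has $\Delta_1+\Delta_2\le10^{-4}/k^2$, and Pinsker's inequality proves the claim. Both conditions remain true when $\alpha'$ is appended, since $\alpha'$ is generated from $\mathbf x$ alone.

**Step 2: two reconstructions.** Draw independent bits $\kappa_{i,b}$ of mean $\theta$, and define
$$\hat M_b=\frac1{m\theta}\sum_i\kappa_{i,b}[y_{i,b}],\qquad\bar g_{j,b}=\frac{g_{j,b}\,\mathbf 1\{g_{j,b}\ge\theta\}}{\bar w_j},\qquad\hat P_{j,b}=\bar g_{j,b}\hat M_b.$$
Let $\hat P_j=\bigotimes_b\hat P_{j,b}$ and $\hat M^\alpha=\sum_j\bar w_j\hat P_j$. The density of $\hat M^\alpha$ with respect to $\bigotimes_b\hat M_b$ is $h^\alpha=\sum_j\bar w_j\prod_b\bar g_{j,b}$, which depends only on $(\mathbf x,\alpha)$.

Define $\hat M^{\alpha'}$ and $h^{\alpha'}$ in the same way from $\alpha'$, with the same $\mathbf y$ and $\kappa$. Put $\psi=\mathrm{sign}(h^\alpha-h^{\alpha'})$. Then $\psi$ depends only on $(\mathbf x,\alpha,\alpha')$, and
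$$\|\hat M^\alpha-\hat M^{\alpha'}\|_1=\hat M^\alpha\psi-\hat M^{\alpha'}\psi.\tag{7}$$

Let $\mathcal E(\alpha,\alpha')$ be the event that the following hold.

1. Each $\hat P_j$ has mass in $[\frac12,2]$, and its normalization is $\Lambda'$-bounded.
2. Each $j$ satisfies $|\hat P_jf-\bar v_j|\le\epsilon/(8k)$.
3. $|\hat M^\alpha\psi-\frac1m\sum_i\psi(y_i^0)|\le\eta$.

**Step 3: $\Pr[\mathcal E(\alpha,\alpha')]\ge0.96$.** Fix $j$. It suffices to show that, except with probability $0.04/k$, items 1 and 2 hold for $j$ and
$$\Big|\bar w_j\hat P_j\psi-\frac1m\sum_i\mathbf 1\{z_i^0=j\}\psi(y_i^0)\Big|\le\frac\eta k.\tag{8}$$

The measure $\hat P_j$ uses only the points with $g_{j,b}(y_{i,b})\ge\theta$. At these points we may generate $\kappa_{i,b}$ as the product of $\mathbf 1\{\tilde z_{i,b}=j\}$ and an independent bit of mean $\theta/g_{j,b}(y_{i,b})$. The three events then depend only on the variables in (S2), on $\alpha'$, and on fresh randomness. At a cost of $0.01/k$, we may therefore replace the pseudo-labels by the true labels.

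After this replacement, condition on the mixture and on $\mathbf x,\alpha,\alpha'$. The measures $\hat P_{j,b}$ are independent over $b$. Each is an average of $m$ i.i.d. weighted point masses with weights at most $1/(p\theta)$. Its mean is
$$P_b^*=\frac{w_j}{\bar w_j}\,\mathbf 1\{g_{j,b}\ge\theta\}\,P_{j,b}\le P_{j,b}.$$

*Bias.* Let $d=\sum_b(1-\|P_b^*\|_1)$ and $P^*=\bigotimes_bP^*_b$. Before conditioning,
$$\mathbb E\big[w_jP_{j,b}(g_{j,b}<\theta)\big]=\Pr[z_{1,b}=j,\ g_{j,b}(y_{1,b})<\theta]\le\theta.$$
Also $1-w_j/\bar w_j\le\theta/p$, so $\mathbb Ed\le2B\theta/p$. Except with probability $0.01/k$ we have $d\le200kB\theta/p$, and we assume this. Moreover $\|P_j-P^*\|_1\le d$, and (5) gives $|P_jf-P^*f|\le B\sqrt{d\Lambda}$.

*Fluctuation.* Put $\omega=1/(mp\theta)=\theta/p\le1/B$. As measures on $X_b\times X_b$,
$$\mathbb E[\hat P_{j,b}\otimes\hat P_{j,b}]\le P_b^*\otimes P_b^*+\omega\,\mathrm{diag}(P_{j,b}),$$
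where $\mathrm{diag}$ places a measure on the diagonal. Note that $\Gamma_J(Q)$ is the integral of $f(x)f(x')$ with $\mathrm{diag}(Q_b)$ on the blocks in $J$ and $Q_b\otimes Q_b$ on the others. Expanding the product over blocks and using (6), we obtain
$$\mathbb E\,\Gamma_J(\hat P_j)\le\Lambda\quad(J\in\mathcal J),\qquad\mathrm{Var}[\hat P_jf]\le\sum_{J'\ne\emptyset}\omega^{|J'|}\Gamma_{J'}(P_j)\le\omega B\Lambda.$$

The same expansion gives $\mathrm{Var}[\hat P_j\varphi]\le(1+\omega)^B-1\le2\omega B$ for every $\varphi:X\to[0,1]$. We apply this to the positive and negative parts of $\psi$. The mass of each $\hat P_{j,b}$ has variance at most $\omega$. The test average in (8) has mean $w_jP_j\psi$ and variance at most $1/m$.

All these biases and variances are at most $\sqrt\theta$ times a fixed polynomial in $B\Lambda/p$. For large $C$, Chebyshev's inequality therefore shows that, except with probability $0.01/k$, item 2 and (8) hold and all block masses lie within $1\pm1/(4B)$. The total mass is then in $[\frac12,2]$, and normalizing multiplies each $\Gamma_J$ by at most 4. Markov's inequality gives $\Gamma_J(\hat P_j)\le\Lambda'/4$ for all $J\in\mathcal J$, except with probability $0.01/k$. This proves item 1 and completes the step.

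**Step 4: symmetry.** The event $\mathcal E(\alpha,\alpha')$ is determined by $(\mathbf x,\alpha,\alpha',\mathbf y,\kappa)$. By (S1), the law of this tuple is within $0.01$ of a law that is symmetric in $\alpha$ and $\alpha'$. So $\mathcal E(\alpha',\alpha)$ has probability at least $0.94$, and both events hold with probability at least $0.9$.

Suppose both hold. Exchanging $\alpha$ and $\alpha'$ only changes the sign of $\psi$. By item 3 and (7), the signed measure $D=(\hat M^\alpha-\hat M^{\alpha'})/2$ has $\|D\|_1\le\eta$. By item 1, Lemma C.1 applies and gives $|Df|\le\epsilon/8$. By item 2,
$$|\mathrm{val}(\alpha)-\mathrm{val}(\alpha')|\le\frac\epsilon8+2|Df|+\frac\epsilon8\le\frac\epsilon2.\qquad∎$$

### C.3 From estimation to maximization

Fix $S$ with $|S|=s$ and a guess $W\ge\mathrm{OPT}_s$. Put $f=pR_S/W\le n$. The influence function of each component is at most $I/p$. Under each component, Theorem 4.1 therefore gives $\mathrm{Stab}_\lambda(f)\le e^2$ in case (a), and Lemma 4.2 gives $\mathrm{Stab}_{3/4}(f)\le13$ in case (b).

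Let $d=\lceil2\log_2 n\rceil$. Take $B=\lceil(4k^2+d)/\lambda\rceil$ in case (a) and $B=4d$ in case (b). Assign the nodes to $B$ blocks independently and uniformly. By (3), $\mathbb E\,\Gamma_J(P_j)=\mathrm{Stab}_{|J|/B}(f)$.

For $J\in\mathcal J$, there are at most $B^i/i!$ supersets with $i$ additional blocks. The expectation of the left side of (6) is thus at most
$$13\sum_{i\le d}\frac1{i!}+n^2\sum_{i>d}\frac1{i!}=O(1).$$
By Markov's inequality, (6) holds with probability $0.9$ for some $\Lambda=O(k|\mathcal J|)$. Lemma C.2 with accuracy $p\epsilon/8$ then estimates $I(S)$ within $\epsilon W/8$ with probability at least $0.8$. In case (a) we have $|\mathcal J|\le(B+1)^{4k^2}$, and in case (b) we have $|\mathcal J|=3$. So the number of simulations has the form $\ell$ in the theorem.

Take medians of $O(s\log n+\log\frac1\delta)$ independent repetitions, reusing the same simulations for all $S$ and $W$. With probability $1-\delta$, the estimates are accurate for all $S$ and for all guesses $W\in\{n,n/2,n/4,\dots\}$ that are at least $\mathrm{OPT}_s$.

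Try the guesses in decreasing order. Stop at the first one whose largest estimate is at least $3W/8$, and return a maximizer of the estimates. If $W\ge\mathrm{OPT}_s$ and we do not stop, then $\mathrm{OPT}_s<W/2$, so the next guess is also valid. When we stop, $\mathrm{OPT}_s\ge W/4$, and the returned set loses at most $\epsilon W/4\le\epsilon\,\mathrm{OPT}_s$. ∎

## D Lower bound for mixtures: Proof of Proposition 8.2

Constants in this proof may depend on $k$. Let $m=\lfloor\frac12\log_2 n\rfloor$. Given a hidden state $h$, a node $u$ has live edges to $m$ coin nodes, independently with probability $\frac12(1+h/m)$ each. An audience of $\lfloor n/2\rfloor$ nodes activates when all coins are active.

Give $h$ probability $\binom{2k-1}{h}2^{2-2k}$, either on the even or on the odd integers in $[0,2k-1]$. This defines two $(k,4^{-k})$-mixtures. The two laws of $h$ have equal moments up to order $2k-2$, because the $(2k-1)$-th finite difference of such a power vanishes.

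Put $L=\lfloor n/2\rfloor2^{-m}=\Theta(\sqrt n)$. Then $I(u)=(1+o(1))L\,\mathbb Ee^h$, and the two values of $\mathbb Ee^h$ differ by $2^{2-2k}(e-1)^{2k-1}$. Add a node $u'$ that deterministically activates its own set of nodes, with $I(u')$ midway between the two values of $I(u)$, up to rounding. For a small constant $\epsilon$, a successful algorithm must return $u$ in one mixture and $u'$ in the other.

Any $1+j$ seeds activate the audience with probability $O(2^{j-m})$. Hence $\mathrm{OPT}_{1+j}=O(2^jL)$, and the growth is $O(1)$.

Encode the edges by signs $\chi_i$. Given $h$, their density with respect to the uniform measure is $\prod_i(1+h\chi_i/m)$. By Parseval's identity and the matching moments, the squared $L^2$ distance between the two mixture densities is at most
$$\sum_{i\ge2k-1}\binom mi\Big(\frac{2k}m\Big)^{2i}=O(m^{1-2k}).$$
Their total variation distance is therefore $O(m^{1/2-k})$, and distinguishing them requires $\Omega(m^{k-1/2})$ simulations. ∎
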